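\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\MCerr}{\mathrm{MCerr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Subcubic Batch Multicalibration for Few Groups,\\ and a Separation from Online Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With polylogarithmically many groups, multicalibration to error $\eps$ takes $\widetilde\Theta(\eps^{-3})$ observations, whether they are i.i.d.\ or adversarial. We show that the two settings come apart for a fixed number $k$ of $[0,1]$-valued, prediction-independent groups.

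In the batch setting, $\eps^{-3+\widetilde\Omega(k^{-1/2})}$ samples always suffice, and $\eps^{-3+\widetilde O(k^{-1/3})}$ can be necessary. The optimal exponent is therefore below $3$ for every $k$, tends to $3$, and takes infinitely many values. The upper bound rests on a geometric theorem: a bounded rank-$k$ matrix that has the sign pattern of a linear order, with margin $\gamma$, has at most $(k/\gamma)^{\widetilde O(\sqrt k)}$ rows.

In the online setting, an oblivious adversary can force $\eps^{-3+6/k+o(1)}$ rounds. Hence, for every sufficiently large constant $k$, online multicalibration is polynomially harder than batch multicalibration.
\end{abstract}

\section{Introduction}

\paragraph{Calibration and multicalibration}
A predictor is \emph{calibrated} if its errors average to zero on each of its level sets. \emph{Multicalibration} \cite{HKRR} asks for the same property after the data are reweighted by any member of a family $G$ of groups $g:X\to[0,1]$. Binary groups describe subpopulations. Real-valued groups also cover numerical features, likelihood ratios, and probabilities of membership in a subpopulation. We use the standard $\ell_1$ error, which sums the absolute bias over prediction values.

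The problem has a \emph{batch} version, in which a predictor is learned from an i.i.d.\ sample, and an \emph{online} version, in which an adversary supplies the data. To compare them, we count the observations needed for average error $\eps$. In these units, cumulative online error $T^{2/3}$ corresponds to $\eps^{-3}$ rounds.

\paragraph{The cubic rate}
Online, $\widetilde O(\eps^{-3})$ rounds suffice \cite{NRRX,GMS}. Collina, Lu, Noarov and Roth \cite{CLNRa} proved that this is optimal, already for $O(\log^3(1/\eps))$ prediction-independent groups. This separates multicalibration from marginal calibration, which has a smaller exponent \cite{DDFGKO,DF}. The same authors then showed that the batch rate is also $\widetilde\Theta(\eps^{-3})$, again with polylogarithmically many groups \cite{CLNRb}. In that regime, adversarial data cost no more than i.i.d.\ data.

\paragraph{What happens with few groups?}
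Both papers leave the regime of small families open. A constant number of \emph{binary} groups is easy, because each cell of their Venn diagram can be calibrated separately. This gives $O(\eps^{-2})$ samples in batch, and the marginal rate online.

Real-valued groups have no finite Venn diagram. For a constant number of them, the best batch upper bound we know of is the general cubic one. The best lower bounds we know of have order $\eps^{-5/2}$, and come from the weaker problem of calibrated multiaccuracy \cite{GT,LNR}. We ask:
\begin{center}
\emph{Can a fixed number of groups force the cubic sample complexity?\\
With few groups, is multicalibration still equally hard in batch and online?}
\end{center}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
\textbf{Groups} & \textbf{Batch samples} & \textbf{Online rounds}\\
\hline
$O(1)$, binary & $\Theta(\eps^{-2})$ \cite{CLNRb} & marginal rate \cite{CLNRa}\\
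sufficiently large $\mathrm{polylog}(1/\eps)$ & $\widetilde\Theta(\eps^{-3})$ \cite{CLNRb} & $\widetilde\Theta(\eps^{-3})$ \cite{NRRX,CLNRa}\\
\hline
fixed $k$, real-valued & at most $\eps^{-3+\Omega(1/(\sqrt k\log k))}$ & at least $\eps^{-3+6/k+o(1)}$\\
(this paper) & at least $\eps^{-3+O(k^{-1/3}\log k)}$ & \\
\hline
\end{tabular}
\caption{\textbf{Observations needed for average error $\eps$.} All groups are prediction-independent. The last two rows hold for large fixed $k$, as $\eps\to0$.}
\end{table}

\subsection{Our Results}

The answer to both questions is no. Let $n_k(\eps)$ and $T_k(\eps)$ be the numbers of samples and rounds needed in the worst case over families of $k$ groups.

\begin{enumerate}
\item In Sections~\ref{sec:ladder} and~\ref{sec:upper} we prove that, for a universal $c>0$ and all $k\ge2$ and $\eps\le1/2$,
\[
n_k(\eps)=O\big(k^6\,\eps^{-3+c/(\sqrt k\log k)}\log(k/\eps)\big).
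\]
This is our main result. It beats the cubic rate by a polynomial factor for every fixed $k$. It is also uniform in $k$, so it shows that a batch lower bound of $\widetilde\Omega(\eps^{-3})$ requires $\log^{2-o(1)}(1/\eps)$ groups, binary or not.

\item In Section~\ref{sec:batchlower} we prove $n_k(\eps)\ge c_k\,\eps^{-3+O(k^{-1/3}\log k)}$. Thus constantly many groups bring the exponent arbitrarily close to $3$. Together with the upper bound, this gives an infinite hierarchy of exponents.

\item In Section~\ref{sec:online} we prove $T_k(\eps)\ge\eps^{-3+6/k+o(1)}$. For every large fixed $k$ and all small $\eps$, it follows that
\[
T_k(\eps)\ \ge\ \eps^{-\Omega(1/(\sqrt k\log k))}\; n_k(\eps).
\]
\end{enumerate}

An online--batch gap is known for marginal calibration \cite{QV,DDFGKO}. The gap above is not inherited from it: for large $k$, even $n_k(\eps)$ exceeds the number of rounds needed for online marginal calibration. In particular, the reductions for constantly many binary groups in \cite{CLNRa,CLNRb} cannot extend to real-valued groups.

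Our batch bounds do not match. They place the distance of the exponent from $3$ between $k^{-1/2}$ and $k^{-1/3}$, up to logarithms. Section~\ref{sec:discussion} discusses this gap.

\subsection{Proof Overviews}

The lower bounds of \cite{CLNRa,CLNRb} order the contexts by their label means, and represent every threshold in this order by a combination of groups. A predictor that merges different means is then caught by some group. (Threshold representations also govern the instance-dependent bounds of \cite{HMRZ}.) Our batch results come from asking how many thresholds $k$ groups can represent with a given margin $\gamma$. We call the matrix of such a representation a \emph{ladder}.

\paragraph{Ladders are short.}
A packing argument bounds the length of a rank-$k$ ladder by $(1/\gamma)^{O(k)}$. This is too weak for our separation. The familiar route to a square-root bound pairs the matrix with the Hilbert transform, and gives the $\Omega(\log^2 m)$ lower bound on the approximate rank of the $m\times m$ greater-than matrix \cite{ALSV,KMR}. That route needs entries of comparable size, whereas the entries of a ladder can vary over many scales.

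We instead choose a distribution on the indices that trades entropy against the average size of an entry. This resembles the density-decrement arguments used for low-rank matrices \cite{HMST}. Global optimality and the Hilbert transform show that a certain trace norm is large. Second-order optimality and a determinant identity show that it is small.

\paragraph{Short ladders give a subcubic learner.}
We start with a fine prediction and try to move it to a coarse grid, so that the resulting biases cancel within every group. By duality, the grid cells where this fails form a ladder. So there are few such cells, and we can afford fine predictions inside them. The final predictor takes polynomially fewer than $1/\eps$ values, and can be learned from correspondingly fewer samples.

\paragraph{The batch lower bound.}
We start from the $O(\log^3N)$ Walsh groups of \cite{CLNRa}, which order $N$ contexts. We nest this order inside itself many times, reusing the same coordinates at every level. Each level multiplies the length by $N$ and costs only a factor $\mathrm{polylog}(N)$ in the margin.

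\paragraph{The online lower bound.}
The adversary visits the label means in increasing order. A threshold that lies ahead of the current mean then needs the right sign only in conditional expectation. We achieve this by skipping random stretches of means, and moving the context a long way at each skip. This lets $k$ groups support $(1/\gamma)^{\Omega(k)}$ means, which no fixed ladder can do.

\section{Model and Definitions}

A family of $k$ groups is a map $g=(g_1,\dots,g_k):X\to[0,1]^k$. Outcomes lie in $[0,1]$. Both lower bounds use one fixed family, the coordinate functions on $X=[0,1]^k$.

\begin{definition}[Batch multicalibration]
A \emph{predictor} $P$ assigns to each context a distribution on a common finite subset of $[0,1]$. If $(x,y)\sim D$ and $p\sim P(x)$, its error is
\[
\MC_D(P):=\max_{j\le k}\sum_v\Big|\E\big[g_j(x)\,\one[p=v]\,(v-y)\big]\Big|.
\]
Let $n_k(\eps)$ be the least $n$ such that every family of $k$ groups has a learner that, given $n$ i.i.d.\ samples from any $D$, outputs $P$ with $\E[\MC_D(P)]\le\eps$.
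\end{definition}

\begin{definition}[Online multicalibration]
On round $t$ the forecaster sees $x^t$ and chooses a distribution for $p^t$. The adversary then chooses $y^t$ without seeing the draw of $p^t$. The error is
\[
\MCerr_T:=\max_{j\le k}\sum_v\Big|\sum_{t\le T:\,p^t=v}g_j(x^t)(v-y^t)\Big|.
\]
Let $T_k(\eps)$ be the least $T_0$ such that, for every $T\ge T_0$ and every family of $k$ groups, some forecaster guarantees $\E[\MCerr_T]\le\eps T$.
\end{definition}

The following consequence of the triangle inequality is used in both lower bounds.

\begin{observation}\label{obs:test}
Let $F(v,x)=\sum_jw_j(v)g_j(x)$, where $|w_j(v)|\le W$. Then
\[
\E[F(p,x)(p-y)]\le kW\,\MC_D(P),
\qquad
\sum_tF(p^t,x^t)(p^t-y^t)\le kW\,\MCerr_T.
\]
The second inequality holds pathwise, so $F$ may be chosen in hindsight.
\end{observation}

We write $\|\cdot\|_*$ for the trace norm, $\|\cdot\|_F$ for the Frobenius norm, and $H$ for Shannon entropy in nats. Unless indicated otherwise, implicit constants are universal.

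\section{A Length Bound for Low-Rank Ladders}\label{sec:ladder}

\begin{definition}[Ladder]
A \emph{$\gamma$-ladder of length $m$} is a matrix $M\in[-1,1]^{m\times m}$ with $M_{ii}\ge\gamma$ for all $i$, and with $M_{ij}\ge0\ge M_{ji}$ for all $i<j$.
\end{definition}

\begin{theorem}[Ladder bound]\label{thm:ladder}
There is a universal $C_0\ge2$ with the following property. Let $\Lambda_k:=\lceil C_0\sqrt k\ln(4k)\rceil$. For every $\gamma\in(0,1]$, a $\gamma$-ladder of rank at most $k$ has length at most $(110k^2/\gamma)^{\Lambda_k}$.
\end{theorem}

\paragraph{Proof roadmap.}
We first prove a trace-norm inequality for triangular matrices. We then show that a long ladder has a weighting to which this inequality applies. Finally, we bound the same trace norm from below and reach a contradiction.

\subsection{A Tool for Triangular Matrices}

Relating the symmetric and antisymmetric parts of a triangular operator through determinants is a theme of the theory of Volterra operators \cite{GK}. We need the following one-sided statement.

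\begin{lemma}\label{lem:volterra}
Let $V$ be a real, strictly upper triangular matrix. Suppose that $S:=V+V^\top\succeq-\mu I$ for some $\mu>0$, and that $A:=V-V^\top$ has rank at most $r$, where $r\ge2$. Then $\|A\|_*\le C_1\,\mu\, r\ln^2r$ for a universal $C_1$.
\end{lemma}

\begin{proof}
By scaling, assume $\mu=1$. Let $x_1,x_2,\dots$ be the eigenvalues of $S/2$. They are at least $-1/2$ and sum to zero. Set
\[
\Phi:=\sum_j\min(x_j^2,|x_j|),
\qquad\text{so that}\qquad
\|A\|_F^2=\|S\|_F^2\le4(\Phi+\Phi^2).
\]

\emph{Step 1: $\Phi=O(r\ln r)$.}
Let $P:=I+S/2\succeq I/2$ and $K:=\frac12P^{-1/2}AP^{-1/2}$. Since $V$ is strictly triangular,
\[
1=\det(I+V)=\det(P+A/2)=\det P\cdot\det(I+K).
\]
The matrix $K$ is antisymmetric, has rank at most $r$, and satisfies $\|K\|_F\le\|A\|_F$. In terms of its singular values $\sigma_j$,
\[
\det(I+K)=\prod_j(1+\sigma_j^2)^{1/2}\le(1+4\Phi+4\Phi^2)^{r/2}=(1+2\Phi)^r.
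\]
For $x\ge-1/2$ we have $x-\ln(1+x)\ge\frac14\min(x^2,|x|)$. Therefore
\[
\frac\Phi4\le\sum_j\big(x_j-\ln(1+x_j)\big)=-\ln\det P\le r\ln(1+2\Phi),
\]
which gives $\Phi=O(r\ln r)$.

\emph{Step 2: from $S$ to $A$.}
Write $S=S'+S''$, where $S'$ is the spectral part with $x_j>1$. Then $S'\succeq0$ has trace $\tau\le2\Phi$, and $\|S''\|_F\le2\sqrt\Phi$. Since $A_{ij}=\sign(j-i)S_{ij}$, the contribution of $S''$ to $A$ has Frobenius norm at most $2\sqrt\Phi$.

If $\tau=0$, there is no other contribution. Otherwise let $d_i:=S'_{ii}$, and give index $i$ the nondecreasing label
\[
\ell(i):=\Big\lceil\frac r\tau\sum_{s\le i}d_s\Big\rceil\in\{0,\dots,r\}.
\]
For each $i$, the later indices with the same label have total $d$-mass at most $\tau/r$. Also $(S'_{ij})^2\le d_id_j$. So the contribution of $S'$ to $A$ on pairs with equal labels has squared Frobenius norm at most $2\tau^2/r$.

For the other pairs we use the standard dyadic decomposition. If $\ell_b$ denotes bit $b$ of the label, then
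\[
\sign(\ell(j)-\ell(i))=\sum_b\one[\ell(i)\text{ and }\ell(j)\text{ agree above bit }b]\,\big(\ell_b(j)-\ell_b(i)\big).
\]
Multiplying $S'$ entrywise by one summand first restricts it to diagonal blocks, and then takes the difference of a column restriction and a row restriction. None of these restrictions increases the trace norm, so each summand contributes at most $2\tau$.

We have written $A=A'+A''$ with
\[
\|A'\|_*\le2\tau\lceil\log_2(r+1)\rceil,
\qquad
\|A''\|_F\le\tau\sqrt{2/r}+2\sqrt\Phi.
\]
Since $A$ has rank at most $r$, we have $\|A\|_*=\langle A,U\rangle$ for some $U$ with operator norm at most $1$ and $\|U\|_F\le\sqrt r$. Hence $\|A\|_*\le\|A'\|_*+\sqrt r\,\|A''\|_F=O(r\ln^2r)$.
\end{proof}

\subsection{An Extremal Weighting}

Write $\Lambda:=\Lambda_k$. Suppose, for a contradiction, that $M$ is a $\gamma$-ladder of rank at most $k$ and length $m>(110k^2/\gamma)^\Lambda$. After scaling rows down, we may assume $M_{ii}=\gamma$. For a probability vector $\nu$ on $[m]$, define
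\[
N_{ij}:=|M_{ij}|+|M_{ji}|,\qquad Q(\nu):=\nu^\top N\nu .
\]

\begin{lemma}\label{lem:Qbounds}
Every $\nu$ satisfies $\frac{2\gamma}{k(k+1)}\le Q(\nu)\le2$.
\end{lemma}

\begin{proof}
The upper bound is clear. Draw $i_0,\dots,i_k$ independently from $\nu$. The matrix $(M_{i_ai_b})_{a,b}$ is singular, so it is not strictly diagonally dominant. Its $k(k+1)$ off-diagonal entries thus have total absolute value at least $\gamma$. Each has expected absolute value $Q(\nu)/2$.
\end{proof}

From now on, fix a probability vector $\nu$ that maximizes
\begin{equation}\label{eq:objective}
H(\nu)-\Lambda\ln Q(\nu),
\end{equation}
and write $Q:=Q(\nu)$. Comparison with the uniform vector, together with Lemma~\ref{lem:Qbounds}, gives
\[
H(\nu)\ge\ln m-\Lambda\ln\frac{k(k+1)}\gamma\ge4\Lambda .
\]
Delete all indices with $\nu_i=0$, so that $\nu$ is an interior maximizer. Define
\[
A_{ij}:=\sqrt{\nu_i\nu_j}\,(M_{ij}-M_{ji}).
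\]
This matrix has rank at most $2k$.

\begin{lemma}[Small atoms]\label{lem:atoms}
We have $2\gamma\cdot2^\Lambda\max_i\nu_i\le Q/4$.
\end{lemma}

\begin{proof}
By first-order optimality, $-\ln\nu_i-2\Lambda(N\nu)_i/Q$ does not depend on $i$. Its average under $\nu$ is $H(\nu)-2\Lambda\ge2\Lambda$. Since $(N\nu)_i\ge0$, we get $\nu_i\le e^{-2\Lambda}$. Now use $2\gamma\le k(k+1)Q$ and $e^\Lambda\ge(4k)^2\ge4k(k+1)$.
\end{proof}

\begin{lemma}[The trace norm is small]\label{lem:small}
We have $\|A\|_*\le C_1\,(Q/\Lambda)\cdot2k\ln^2(2k)$.
\end{lemma}

\begin{proof}
Let $z$ be a vector with $\sum_iz_i=0$, and put $\beta:=z^\top N\nu$. The second derivative of \eqref{eq:objective} in direction $z$ is nonpositive, which reads
\[
z^\top Nz\ge\frac{2\beta^2}Q-\frac Q{2\Lambda}\sum_i\frac{z_i^2}{\nu_i}.
\]
Every vector has the form $u=c\nu+z$ for such a $z$, and then $\sum_iu_i^2/\nu_i=c^2+\sum_iz_i^2/\nu_i$. Hence
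\[
u^\top Nu\ge c^2Q+2c\beta+\frac{2\beta^2}Q-\frac Q{2\Lambda}\sum_i\frac{z_i^2}{\nu_i}
\ge-\frac Q{2\Lambda}\sum_i\frac{u_i^2}{\nu_i}.
\]
Equivalently, the matrix $\widehat N_{ij}:=\sqrt{\nu_i\nu_j}N_{ij}$ satisfies $\widehat N\succeq-\frac Q{2\Lambda}I$. By Lemma~\ref{lem:atoms}, its diagonal entries $2\gamma\nu_i$ are at most $\frac Q{2\Lambda}$. So its strictly upper triangular part $V$ satisfies $V+V^\top\succeq-\frac Q\Lambda I$.

The sign pattern of a ladder gives $N_{ij}=M_{ij}-M_{ji}$ for $i<j$. Thus $V-V^\top=A$, and Lemma~\ref{lem:volterra} applies.
\end{proof}

\begin{lemma}[The trace norm is large]\label{lem:large}
We have $\|A\|_*\ge\Lambda Q/(8\pi)$.
\end{lemma}

\begin{proof}
Partition $[0,1)$ into consecutive intervals of lengths $\nu_1,\nu_2,\dots$, and let $i(s)$ be the index of the interval containing $s$. The kernel
\[
a(s,t):=M_{i(s)i(t)}-M_{i(t)i(s)}
\]
defines an operator on $L^2[0,1]$ with trace norm $\|A\|_*$. It satisfies $a(s,t)(t-s)\ge0$.

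For $\delta>0$, the truncated Hilbert kernel $\one[|t-s|>\delta]/(t-s)$ has operator norm at most $\pi$, since its Fourier multiplier has modulus $|2\int_\delta^\infty\sin(\xi u)\,du/u|\le\pi$. Pairing it with $a$ and letting $\delta\to0$ gives
\begin{equation}\label{eq:hilbert}
\iint\frac{|a(s,t)|}{|t-s|}\,ds\,dt\le\pi\|A\|_*.
\end{equation}

Fix $\ell\in\{1,\dots,\Lambda\}$. For each dyadic interval $J$ of length $2^{-\ell}$, let $\nu^J$ be the law of $i(s)$ for $s$ uniform in $J$. The average of $H(\nu^J)$ over $J$ is at least $H(\nu)-\ell\ln2$. Since $\nu$ maximizes \eqref{eq:objective},
\[
Q(\nu^J)\ge Q\,e^{(H(\nu^J)-H(\nu))/\Lambda}.
\]
By Jensen's inequality, the average of $Q(\nu^J)$ is at least $2^{-\ell/\Lambda}Q\ge Q/2$. The mean of $|a|$ on $J\times J$ equals $Q(\nu^J)-2\gamma\sum_i(\nu^J_i)^2$, and Lemma~\ref{lem:atoms} bounds the subtracted term by $Q/4$. Therefore
\[
2^\ell\sum_J\iint_{J\times J}|a(s,t)|\,ds\,dt\ \ge\ \frac Q4 .
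\]
Now sum over $\ell$. For $s\ne t$, the sum of $2^\ell$ over the levels at which $s$ and $t$ share a dyadic interval is at most $2/|t-s|$. By \eqref{eq:hilbert}, $\Lambda Q/4\le2\pi\|A\|_*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ladder}}

Lemmas~\ref{lem:small} and~\ref{lem:large} give $\Lambda^2\le16\pi C_1k\ln^2(2k)$. This is false once $C_0^2>16\pi C_1$. \qed

\section{Subcubic Upper Bound for the Batch Setting}\label{sec:upper}

\begin{theorem}[Batch upper bound]\label{thm:upper}
For all $k\ge1$ and $\eps\in(0,1/2]$,
\[
n_k(\eps)=O\Big(k^6\,\eps^{-3+1/(\Lambda_k+2)}\ln(k/\eps)\Big).
\]
\end{theorem}

\paragraph{Proof roadmap.}
We define a family of rules that coarsen a preliminary prediction $q$. By Theorem~\ref{thm:ladder}, every rule has a small range. For every law of $(x,q)$, some rule introduces little bias. We learn a predictor $q$ that passes the calibration tests of all these rules, and then select a rule on fresh data.

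Throughout, write $\Lambda:=\Lambda_k$ and set
\[
\delta:=\frac1{\lceil8k/\eps\rceil},\qquad
m:=\big\lceil110k^2\delta^{-1+1/(\Lambda+2)}\big\rceil,\qquad
\gamma:=m\delta.
\]
The \emph{fine grid} is $\Gamma:=\{0,\delta,\dots,1\}$. The \emph{coarse grid} is $\mathcal V:=\{0,1/m,\dots,1\}$.

\subsection{The Coarsening Rules}

A rule has a parameter $w=(w_v)_{v\in\mathcal V}$ in the box $\mathcal W:=([-1/k,1/k]^k)^{\mathcal V}$. Given a context $x$ and a value $q\in\Gamma$, it scores the actions in $\mathcal V\cup\{\mathrm{keep}\}$ by
\[
s_v:=\langle w_v,g(x)\rangle\,(v-q),\qquad s_{\mathrm{keep}}:=2\delta .
\]
It picks action $a$ with probability $\rho_w(a\mid x,q)$ proportional to $(\delta+\min_{a'}s_{a'}-s_a)_+$. The action $v$ outputs $v$, and the action $\mathrm{keep}$ outputs $q$. Two properties are immediate:
\begin{itemize}
\item[(a)] An action $v\in\mathcal V$ with positive probability has $s_v\le3\delta$.
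\item[(b)] If $\mathrm{keep}$ has positive probability, then $s_v\ge\delta$ for every $v\in\mathcal V$.
\end{itemize}

\begin{lemma}[Every rule has a small range]\label{lem:range}
For each $w\in\mathcal W$, the set $R_w$ of all possible outputs, over all $(x,q)$, has at most $3m+1$ elements.
\end{lemma}

\begin{proof}
By (b), no $q\in\mathcal V$ is ever kept. Call a cell $((i-1)/m,i/m)$ \emph{active} if some $q$ in it can be kept for some $x$. List the right endpoints of the active cells as $v_1<\dots<v_r$, and choose a witness $(x_a,q_a)$ for each. Set
\[
M_{ab}:=\langle w_{v_b},g(x_a)\rangle\in[-1,1].
\]
By (b), $M_{ab}(v_b-q_a)\ge\delta$. So $M_{ab}$ is positive for $a\le b$ and negative for $a>b$. Since $v_a-q_a\le1/m$, we also have $M_{aa}\ge\gamma$. Thus $M$ is a $\gamma$-ladder of rank at most $k$.

If $\gamma>1$, this forces $r=0$. Otherwise, Theorem~\ref{thm:ladder} and $\gamma\ge110k^2\delta^{1/(\Lambda+2)}$ give
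\[
r\le\delta^{-\Lambda/(\Lambda+2)}\le\gamma^2/\delta=\gamma m .
\]
A cell contains at most $2/\gamma$ points of $\Gamma$, so at most $2m$ values can be kept.
\end{proof}

Given a law of $(x,q)$, define the bias introduced by a rule as
\[
b(w):=\Big(\E\big[\rho_w(v\mid x,q)\,g(x)\,(v-q)\big]\Big)_{v\in\mathcal V}\in\R^{k(m+1)} .
\]
Fix a net $\mathcal N\subseteq\mathcal W$ of $\ell_\infty$-radius $\zeta/k$, where $\zeta:=\delta^2/(4(m+2))$. We can take $\ln|\mathcal N|=O(mk\ln(k/\delta))$.

\begin{lemma}[Some rule has small bias]\label{lem:fixed}
For every law of $(x,q)$, some $w\in\mathcal N$ has $\|b(w)\|_1\le4k\delta$.
\end{lemma}

\begin{proof}
The map $b$ is continuous. By Brouwer's theorem, some $w^*\in\mathcal W$ equals the Euclidean projection of $w^*+b(w^*)$ onto $\mathcal W$. This point maximizes $\langle\,\cdot\,,b(w^*)\rangle$ over $\mathcal W$. By (a),
\[
\frac{\|b(w^*)\|_1}k=\langle w^*,b(w^*)\rangle=\E\sum_{v\in\mathcal V}\rho_{w^*}(v\mid x,q)\,s_v\le3\delta .
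\]
Moving to a nearest point of $\mathcal N$ changes each score by at most $\zeta$, and each unnormalized probability by at most $2\zeta$. There are $m+2$ actions and the normalizer is at least $\delta$. So $\rho$ changes by at most $4(m+2)\zeta/\delta=\delta$ in $\ell_1$, and $b$ changes by at most $k\delta$.
\end{proof}

\subsection{The Preliminary Predictor}

The next lemma is the standard combination of multiplicative weights, two-point hedging and online-to-batch conversion; see \cite{GJNPR,NRRX,CLNRb}. We include the short proof.

\begin{lemma}\label{lem:tests}
Let $\mathcal F$ be a finite set of functions $X\times\Gamma\to[-1,1]$. From $n$ samples one can learn a predictor with values $q\in\Gamma$ such that
\[
\E_{\mathrm{sample}}\Big[\max_{f\in\mathcal F}\E\big[f(x,q)(q-y)\big]\Big]\le\delta+O\Big(\sqrt{\ln(2|\mathcal F|)/n}\Big).
\]
\end{lemma}

\begin{proof}
Run multiplicative weights over $\mathcal F$, using one sample per step. Let $h_t$ be the weighted average of $\mathcal F$ before step $t$. Define a predictor $P_t$ as follows. If $h_t(x,0)\ge0$, predict $0$. Otherwise, if $h_t(x,1)\le0$, predict $1$. In the remaining case, mix two adjacent points of $\Gamma$ so that $\E_q[h_t(x,q)]=0$. In every case, $\E_q[h_t(x,q)(q-y)]\le\delta$ for all $y\in[0,1]$.

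Give $f$ the gain $u_t(f):=\E_{q\sim P_t(x^t)}[f(x^t,q)(q-y^t)]\in[-1,1]$. The regret bound yields
\[
\max_f\sum_{t\le n}u_t(f)\le n\delta+O\big(\sqrt{n\ln(2|\mathcal F|)}\big).
\]
Given the earlier samples, the mean of $u_t(f)$ is the population value of $f(x,q)(q-y)$ under $P_t$. By the Azuma--Hoeffding inequality and a union bound, replacing the gains by these means costs another $O(\sqrt{n\ln(2|\mathcal F|)})$ in expectation. Output the uniform mixture of $P_1,\dots,P_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

For $w\in\mathcal N$, $j\le k$ and $\sigma:R_w\to\{\pm1\}$, define
\[
f_{w,j,\sigma}(x,q):=g_j(x)\,\E[\sigma(p)\mid x,q],
\]
where $p$ is the output of rule $w$. Let $\mathcal F$ be the set of these functions. It does not depend on the data. By Lemma~\ref{lem:range}, $\ln|\mathcal F|=O(mk\ln(k/\delta))$. Take $n:=\lceil Cmk\ln(k/\delta)/\delta^2\rceil$ for a large universal $C$.

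On a first set of $n$ samples, apply Lemma~\ref{lem:tests}. This gives a predictor $q$ whose expected maximum error on $\mathcal F$ is at most $2\delta$.

On $n$ fresh contexts, with fresh draws of $q$, compute the empirical version $\widehat b(w)$ of $b(w)$. The quantity $\|b(w)-\widehat b(w)\|_1/k$ is a maximum, over the $2^{k(m+1)}$ vertices of $\mathcal W$, of deviations of empirical means of $[-1,1]$-valued variables. So Hoeffding's inequality gives $\E\max_{w\in\mathcal N}\|b(w)-\widehat b(w)\|_1\le k\delta$. Choose $\widehat w\in\mathcal N$ to minimize $\|\widehat b(w)\|_1$. By Lemma~\ref{lem:fixed}, $\E\|b(\widehat w)\|_1\le6k\delta$.

The final predictor $P$ draws $q$ and applies rule $\widehat w$. For all $j$ and $\sigma$,
\[
\E[g_j(x)\sigma(p)(p-y)]=\E[f_{\widehat w,j,\sigma}(x,q)(q-y)]+\E[g_j(x)\sigma(p)(p-q)].
\]
The action $\mathrm{keep}$ contributes nothing to the last term, which is therefore at most $\|b(\widehat w)\|_1$. Maximizing over $j$ and $\sigma$ gives $\E[\MC_D(P)]\le2\delta+6k\delta\le\eps$. Substituting $m$ and $\delta$ into the sample size $2n$ proves the theorem. \qed

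\section{Nearly Cubic Lower Bound for the Batch Setting}\label{sec:batchlower}

\begin{theorem}[Batch lower bound]\label{thm:batchlower}
There are universal $C$ and $k_0$ such that, for every $k\ge k_0$, some $c_k>0$ and all sufficiently small $\eps$,
\[
n_k(\eps)\ge c_k\,\eps^{-3+Ck^{-1/3}\ln k}.
\]
\end{theorem}

\subsection{The Hard Group Family}

We use the subsampled Walsh family of \cite[Section 4]{CLNRa}, with approximation error $1/2$, in the following form.

\begin{lemma}[\cite{CLNRa}]\label{lem:walsh}
For every power of two $N\ge2$, there are $d=O(\log^3N)$ and vectors $a_u\in\{\pm1\}^d$, $b_u\in\R^d$ for $0\le u<N$, such that $\|b_u\|_1\le1+\log_2N$ and
\[
\langle a_u,b_r\rangle\ge\tfrac12\ \text{ if }u<r,
\qquad
\langle a_u,b_r\rangle\le-\tfrac12\ \text{ if }u\ge r.
\]
\end{lemma}

Choose $N$ with $\log N=\Theta(k^{1/3})$ and $2d+2\le k$. On $\R^{2d}$, consider the antisymmetric form $\omega((a,b),(a',b')):=\langle a,b'\rangle-\langle a',b\rangle$. The vectors $z_u:=(a_u,b_u)$ satisfy
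\[
\omega(z_u,z_r)\ge1\quad(u<r),\qquad\|z_u\|_2^2\le R^2:=d+(1+\log_2N)^2=O(k).
\]
Let $\rho:=1/(12R^2)$. For a word $s=(s_0,\dots,s_{L-1})$ over $\{0,\dots,N-1\}$, define
\[
Z_s:=\sum_\ell\rho^\ell z_{s_\ell},\qquad
h_s:=\sum_{\ell<\ell'}\rho^{\ell+\ell'}\omega(z_{s_\ell},z_{s_{\ell'}}),\qquad
\Psi(s,t):=\omega(Z_s,Z_t)+h_s-h_t .
\]
The pair $(Z_s,h_s)$ is a product of dilated elements of the Heisenberg group. The coordinate $h$ makes common prefixes cancel.

\begin{lemma}\label{lem:heis}
The function $\Psi$ is antisymmetric. If $s$ precedes $t$ lexicographically, then $\Psi(s,t)\ge\kappa:=\rho^{2L}/2$.
\end{lemma}

\begin{proof}
Antisymmetry is clear. Let $\ell$ be the first position where $s$ and $t$ differ. Write $Z_s=Y+U$ and $Z_t=Y+U'$, where $Y$ is the contribution of the common prefix. Let $h$ and $h'$ be the parts of $h_s$ and $h_t$ that involve only positions at least $\ell$. Then
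\begin{align*}
\omega(Z_s,Z_t)&=\omega(Y,U')-\omega(Y,U)+\omega(U,U'),\\
h_s-h_t&=\omega(Y,U)-\omega(Y,U')+h-h'.
\end{align*}
So $\Psi(s,t)=\omega(U,U')+h-h'$. Its leading term is $\rho^{2\ell}\omega(z_{s_\ell},z_{t_\ell})\ge\rho^{2\ell}$. The other terms have total absolute value at most
\[
2R^2\rho^{2\ell}\big((1-\rho)^{-2}-1\big)\le6R^2\rho^{2\ell+1}=\rho^{2\ell}/2.\qedhere
\]
\end{proof}

We have $\|Z_s\|_2\le2R$ and $|h_s|\le1$. The context of word $s$ is the point of $[0,1]^k$ with coordinates
\[
1,\qquad\tfrac12+\tfrac{(Z_s)_j}{4R}\quad(j\le2d),\qquad\tfrac{1+h_s}2,
\]
padded with zeros. For each $t$, the function $\Psi(\cdot,t)$ is a linear combination of these coordinates. Its coefficients are bounded by some $W\ge1$ that depends only on $k$. By Lemma~\ref{lem:heis}, different words have different contexts.

\subsection{The Hard Distribution}

Let $L$ be the largest integer with $(N/\rho^2)^L\le1/(64kW\eps)$. Identify the words, in lexicographic order, with $1,\dots,m$, where $m:=N^L$. Then
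\begin{equation}\label{eq:batchparams}
\eps\le\frac\kappa{32\,mkW},\qquad
m\ge\frac{(64kW\eps)^{-1/(1+\eta)}}N,\qquad
\eta:=\frac{2\ln(1/\rho)}{\ln N}=O\Big(\frac{\ln k}{k^{1/3}}\Big).
\end{equation}
Put $\mu_s:=\frac14+\frac s{2m}$ and $\Delta:=3\eps\le\frac1{8m}$. Draw $\theta\in\{\pm1\}^m$ uniformly. Under $D_\theta$, the word $s$ is uniform and $y\sim\mathrm{Bernoulli}(\mu_s+\Delta\theta_s)$.

\subsection{Proof of Theorem~\ref{thm:batchlower}}

As in \cite{CLNRb}, we first show that the predictor cannot merge contexts, and then that it must estimate each mean. The second step is Assouad's argument. Suppose a learner has expected error at most $\eps$ with $n\le m/(304\Delta^2)$ samples. Let $c(v)$ be the index of a mean $\mu_s$ nearest to $v$.

\paragraph{Contexts are rarely merged.}
If $c(v)\ne s$, then $v-\mu_s-\Delta\theta_s$ has the sign of $c(v)-s$, and its magnitude is at least $1/(8m)$. If $c(v)=s$, then $\Psi(s,c(v))=0$. Observation~\ref{obs:test} and Lemma~\ref{lem:heis} give
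\[
\frac\kappa{8m}\,\Pp[c(p)\ne s]\le\E[\Psi(s,c(p))(p-y)]\le kW\,\MC_{D_\theta}(P).
\]
Let $\alpha_t:=\Pp[c(p)=t\mid s=t]$, which is a function of the learned predictor. By \eqref{eq:batchparams}, the average of $\E[\alpha_t]$ over $t$ is at least $3/4$.

\paragraph{Unmerged contexts have unknown bias.}
Let $\mathcal S$ denote the sample together with the learner's coins. Given $\mathcal S$, the signs $\theta_t$ are independent. Write $\bar\theta_t:=\E[\theta_t\mid\mathcal S]$.

The constant group gives $\MC_{D_\theta}(P)\ge\sum_t|B_t|$, where $B_t$ is the population value of $\one[c(p)=t](p-y)$. Given $\mathcal S$, the quantity $B_t$ is $-\Delta\alpha_t\theta_t/m$ plus a term that does not involve $\theta_t$. Hence
\[
\E\big[|B_t|\bigm|\mathcal S\big]\ge\frac{\Delta\alpha_t}m\big(1-|\bar\theta_t|\big)\ge\frac\Delta m\big(\alpha_t-|\bar\theta_t|\big).
\]
Now $\E|\bar\theta_t|$ is the total variation distance between the laws of the sample given $\theta_t=1$ and given $\theta_t=-1$. All label means lie in $[1/8,7/8]$. So, for fixed values of the other signs, the KL divergence between these laws is at most $\frac nm\cdot\frac{64}7(2\Delta)^2$. Pinsker's inequality and convexity give $\E|\bar\theta_t|\le\sqrt{19n\Delta^2/m}\le1/4$.

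The expected error is thus at least $\Delta(3/4-1/4)>\eps$, a contradiction. So $n_k(\eps)>m/(304\Delta^2)$, and \eqref{eq:batchparams} completes the proof. \qed

\section{A Stronger Lower Bound for the Online Setting}\label{sec:online}

\begin{theorem}[Online lower bound]\label{thm:online}
Fix $k\ge5$. For every large $T$, there is an oblivious adversary against which every forecaster has
\[
\E[\MCerr_T]\ge T^{\frac23-\frac2{3(k-2)}-o(1)} .
\]
Consequently, $T_k(\eps)\ge\eps^{-3+6/k+o(1)}$.
\end{theorem}

\paragraph{Proof roadmap.}
We follow the bias--noise plan of \cite{CLNRa}: the groups force predictions to stay near the label means, and such predictions accumulate noise. The new part is the instance that achieves the first step with only $k$ groups.

\subsection{The Hard Instance}

Set $d:=k-2\ge3$ and
\[
B:=\lceil e^{\sqrt{\ln T}}\rceil,\qquad L:=\lfloor\tfrac13\log_BT\rfloor,\qquad m:=B^L,\qquad J:=L+2,
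\]
\[
b:=\big\lceil(2B\ln(8J))^{1/d}\big\rceil,\qquad\lambda:=4b\sqrt d,\qquad K:=\lambda^2 .
\]
Then $K=B^{2/d+o(1)}$. For large $T$,
\begin{equation}\label{eq:onlineparams}
16(J+1)\le K\le B/2,\qquad m=T^{1/3-o(1)},\qquad JB^3K^{J+1}=m^{2/d}\,T^{o(1)} .
\end{equation}

\paragraph{Marks and digits.}
Independently for each position $i\in[m]$ and each level $j\in\{0,\dots,J\}$, position $i$ carries a \emph{level-$j$ mark} with probability $B^{-j}$.

The digit $a_j(i)$ counts the level-$j$ marks in $(i_0,i]$, where $i_0$ is the last position at most $i$ with a mark of level greater than $j$. If there is no such position, $i_0=0$. We set $a_j(0):=0$. The digits have the following property:
\begin{equation}\label{eq:digits}
\text{if $\ell$ is the highest level of a mark in $(i,i']$, then $\ell$ is the highest level with $a_\ell(i)\ne a_\ell(i')$.}
\end{equation}

A digit \emph{overflows} if it is at least $b^d$. Fix a bijection $\iota:\{0,\dots,b^d-1\}\to\{0,\dots,b-1\}^d$. When none of the digits involved overflows, define
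\[
z_j(i):=\sum_{\ell=j}^J\lambda^\ell\,\iota(a_\ell(i))\in\R^d .
\]
By the choice of $\lambda$, any vectors $u_\ell\in[-(b-1),b-1]^d$ satisfy
\begin{equation}\label{eq:tail}
\Big\|\sum_{\ell<j}\lambda^\ell u_\ell\Big\|_2\le\frac{\lambda^j}4 .
\end{equation}

\paragraph{The sequence.}
For $j\ge3$, a level-$j$ mark at position $\tau$ \emph{covers} the positions in $[\tau,\tau+B^{j-3})$. A position is \emph{played} if it is not covered and none of its digits overflows. This depends only on the marks up to that position.

The adversary visits the played positions in increasing order, and spends $m^2$ rounds at each. At position $i$, the context is
\[
x(i):=\Big(1,\ \frac{z_0(i)}{\lambda^{J+1}},\ \frac{\|z_0(i)\|_2^2}{K^{J+1}}\Big)\in[0,1]^k .
\]
The $r$-th outcome there is $\mu_i-\xi_{i,r}/4$, where $\mu_i:=\frac14+\frac i{2m}$. The $\xi_{i,r}$ are independent uniform signs, which we draw for all positions, played or not. This uses at most $m^3\le T$ rounds. The remaining rounds have context $0$, so they do not affect the error.

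\begin{lemma}\label{lem:played}
For large $T$, each position is played with probability at least $1/2$.
\end{lemma}

\begin{proof}
A position $i$ is covered with probability at most $JB^{-3}$. Its digit $a_J$ is nonzero with probability at most $mB^{-J}=B^{-2}$.

For $j<J$, scan backwards from $i$ through the positions that have a mark of level at least $j$. Each has a mark of level greater than $j$ with conditional probability at least $1/(B+1)$. An overflow requires that the first $b^d$ of them have none. This has probability at most $e^{-b^d/(2B)}\le1/(8J)$. A union bound finishes the proof.
\end{proof}

Write $p_{i,r}$ for the prediction on the $r$-th round at position $i$. The total deviation from the label means is
\[
\mathrm{Dev}:=\sum_{i\text{ played}}\ \sum_{r\le m^2}|p_{i,r}-\mu_i| .
\]

\subsection{The Groups Keep Predictions Near the Means}

For each $c\in[m]$ and $j\in\{3,\dots,J\}$, let $\tau$ be the position of the earliest level-$j$ mark that covers $c$. Define
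\[
\phi_{c,j}(z):=\frac{K^j}4-\|z-z_j(\tau-1)\|_2^2 .
\]
If there is no such mark, or if $z_j(\tau-1)$ is undefined, set $\phi_{c,j}:=0$. Finally, let
\[
F_c:=-B^{-3}+\sum_{j=3}^J\phi_{c,j},\qquad F_{m+1}:=B^{-3}.
\]
These functions depend only on the marks. Each $F_c(z_0(i))$ is a linear combination of the coordinates of $x(i)$, with coefficients that do not depend on $i$ and are bounded by $JK^{J+1}$.

\begin{lemma}[Thresholds in conditional expectation]\label{lem:sign}
Condition on the marks up to position $i$, and suppose that $i$ is played. Then $F_c(z_0(i))\le-B^{-3}$ for $c\le i$, and $\E[F_c(z_0(i))]\ge B^{-3}$ for $c>i$.
\end{lemma}

\begin{proof}
Consider a nonzero term $\phi_{c,j}$, with its mark at $\tau$. Let $\ell$ be the highest level at which the digits of $i$ and $\tau-1$ differ, or $-1$ if they all agree. By \eqref{eq:tail}, the distance from $z_0(i)$ to $z_j(\tau-1)$ is at most $\lambda^j/4$ when $\ell<j$. When $\ell\ge j$, it lies between $\frac34\lambda^\ell$ and $\frac14\lambda^{\ell+1}$. Thus
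\begin{equation}\label{eq:phi}
\phi_{c,j}(z_0(i))\ge\tfrac3{16}K^j\quad\text{if }\ell<j,
\qquad
-K^{\ell+1}\le\phi_{c,j}(z_0(i))\le0\quad\text{if }\ell\ge j .
\end{equation}
If $c\le i$, the interval $(\tau-1,i]$ contains a level-$j$ mark. So $\ell\ge j$ by \eqref{eq:digits}, which proves the first claim.

The second claim is trivial for $c=m+1$. For $i<c\le m$, choose the integer $h$ with $B^h\le c-i<B^{h+1}$. Then $h+3\le J$. Since $i$ is not covered, every mark that covers $c$ lies after $i$.

\emph{Positive parts.} Take $j=h+3$. Each of the $B^h$ positions $\tau\in(c-B^h,c]$ carries a level-$j$ mark with probability $B^{-j}$. Independently, $(i,\tau-1]$ has no mark of level at least $j$ with probability at least $1-2B^{-2}\ge2/3$. The intersections of these two events are disjoint for different $\tau$. On each of them, $\tau$ is the earliest covering mark and $z_j(\tau-1)=z_j(i)$ is defined. By \eqref{eq:phi}, the expected positive part of $\phi_{c,j}(z_0(i))$ is at least $B^{-3}K^{h+3}/8$.

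\emph{Negative parts.} Fix any $j$ and any $\tau\in(i,c]$. The level $\ell$ is determined by the marks in $(i,\tau-1]$, so it is independent of the marks at $\tau$. For $u\ge1$, we have $\Pp[\ell=h+1+u]\le B^{-u}$. Hence
\[
\E[K^{\ell+1}]\le K^{h+2}\Big(1+\sum_{u\ge1}(K/B)^u\Big)\le2K^{h+2}.
\]
At most $B^{j-3}$ positions can hold a level-$j$ mark that covers $c$, each with probability $B^{-j}$. So the expected negative parts of all the terms total at most $2JB^{-3}K^{h+2}$.

Combining the two estimates and using \eqref{eq:onlineparams},
\[
\E[F_c(z_0(i))]\ge B^{-3}\big(K^{h+2}(K/8-2J)-1\big)\ge B^{-3}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:honest}
Every forecaster satisfies $\E[\mathrm{Dev}]\le kJB^3K^{J+1}\,\E[\MCerr_T]$.
\end{lemma}

\begin{proof}
Let $c(v)$ be the least $c$ with $v\le\mu_c$, or $m+1$ if there is none. Then $c(v)>i$ exactly when $v>\mu_i$.

Consider round $(i,r)$ at a played position, and write $p:=p_{i,r}$. The sign $\xi_{i,r}$ is independent of $p$ and all the marks jointly. So we may replace the outcome by $\mu_i$ in the expectation of $F_{c(p)}(z_0(i))(p-y)$.

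Next, $p$ is a function of the marks up to $i$, the earlier signs, and the forecaster's coins. The later marks are independent of all of these. Conditioning on them and applying Lemma~\ref{lem:sign} shows that $F_{c(p)}(z_0(i))(p-\mu_i)$ has conditional mean at least $B^{-3}|p-\mu_i|$. Now sum over rounds and apply Observation~\ref{obs:test}.
\end{proof}

\subsection{Predictions Near the Means Accumulate Noise}

\begin{lemma}\label{lem:noise}
Every forecaster satisfies $\E[\MCerr_T]\ge m^2/16-2\,\E[\mathrm{Dev}]$.
\end{lemma}

\begin{proof}
Let $i(v)$ be the index of a mean nearest to $v$, and let $f_i:=\sin\big(\frac1m\sum_r\xi_{i,r}\big)$. Since $|f_i|\le1$, the first group gives
\[
\MCerr_T\ge\sum_{i\text{ played}}\sum_rf_{i(p_{i,r})}\Big(p_{i,r}-\mu_i+\frac{\xi_{i,r}}4\Big)
\ge\frac14\sum_{i\text{ played}}\sum_rf_{i(p_{i,r})}\,\xi_{i,r}-\mathrm{Dev}.
\]
Condition on the marks, and fix a round $(i,r)$ at a played position. Abbreviate $p:=p_{i,r}$ and $\xi:=\xi_{i,r}$. We have
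\[
\E[f_i\xi]=\sin(1/m)\cos^{m^2-1}(1/m)\ge\frac1{2m}.
\]
The prediction $p$ does not depend on $\xi$. Suppose $i(p)\ne i$, and average over $\xi$ alone. Then $f_{i(p)}\xi$ has mean zero, and $f_i\xi$ has mean at most $1/m$. Also, $i(p)\ne i$ implies $|p-\mu_i|\ge1/(4m)$. Therefore
\[
\E[f_{i(p)}\xi]\ge\frac1{2m}-\frac1m\,\Pp[i(p)\ne i]\ge\frac1{2m}-4\,\E|p-\mu_i| .
\]
By Lemma~\ref{lem:played}, the expected number of rounds at played positions is at least $m^3/2$. Summing over them proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:online}}

Lemmas~\ref{lem:honest} and~\ref{lem:noise}, together with \eqref{eq:onlineparams}, give
\[
\E[\MCerr_T]\ge\frac{m^2}{16\,(1+2kJB^3K^{J+1})}=T^{\frac23-\frac2{3d}-o(1)} .
\]
The average error is thus at least $T^{-k/(3(k-2))-o(1)}$. It can be at most $\eps$ only when $T\ge\eps^{-3+6/k+o(1)}$. \qed

\section{Discussion}\label{sec:discussion}

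With $k$ real-valued groups, the batch and online exponents both tend to $3$, but at different speeds. The batch exponent stays $\widetilde\Omega(k^{-1/2})$ below $3$, because a fixed distribution must realize all of its thresholds in one low-rank matrix. The online exponent is within $6/k$ of $3$, because an adversary can leave its future thresholds undetermined.

Two questions remain. The first is whether the batch exponent is $3-\widetilde\Theta(k^{-1/2})$, or $3-\widetilde\Theta(k^{-1/3})$, or something in between. This gap parallels the one between the $\Omega(\log^2N)$ and $O(\log^3N)$ bounds on the approximate rank of the greater-than matrix \cite{ALSV,KMR}. If Lemma~\ref{lem:walsh} held with $d=O(\log^2N)$, then Theorems~\ref{thm:upper} and~\ref{thm:batchlower} would give the same distance from $3$, up to logarithms of $k$.

The second question is computational. Our learner searches a net of exponential size, and we do not know whether its sample complexity can be achieved in polynomial time.

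\end{document}
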